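# Differentially Private Stochastic Saddle Point Problems with a Hidden Opponent: Optimal Rates for Every Pair of Strategy Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of differential privacy for convex-concave Lipschitz stochastic saddle point problems in which only the minimizing player's strategy is published. For every pair of compact convex strategy sets $\mathcal W,\Theta$, the privacy term in the optimal primal risk is, up to factors polylogarithmic in the sample size $n$,
$$\sup_{k\ge1}\ \min\Big\{e_k(\mathcal W),\ \frac{k^{\nu}}{n\epsilon}\big(e_k(\mathcal W)+e_k(\Theta)\big)\Big\}.$$
Here $e_k$ is the $k$-th entropy number, $\nu=1$ under pure privacy, and $\nu=1/2$ under concentrated privacy. Under $(\epsilon,\delta)$-differential privacy, the formula with $\nu=1/2$ is tight for every pair of unconditional sets once entropy numbers are replaced by sparse approximation errors. None of the bounds hides a dependence on the dimension.

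The learner therefore pays for the geometry of an opponent who is never revealed, but only up to the number of bits needed to describe its own strategy. For example, with $\epsilon=1$ and in high dimension, the optimal $(\epsilon,\delta)$-private rate for an $\ell_{4/3}$ ball against an $\ell_{8/5}$ ball is $n^{-2/5}$. Minimization over the same set has rate $n^{-1/2}$, and publishing both strategies has rate $n^{-1/4}$. The upper bound nests two regularization schemes so that only a coarse part of the opponent is privatized. The lower bound uses a concave envelope to link two unrelated convex sets in one game. We also obtain the optimal strong gap for each of these pairs of sets.

## 1 Introduction

A stochastic saddle point problem (SSP) asks for an approximate solution of
$$\min_{w\in\mathcal W}\max_{\theta\in\Theta}\Big\{F_{\mathcal D}(w,\theta):=\mathbb E_{x\sim\mathcal D}[f(w,\theta;x)]\Big\},$$
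given a sample $S\sim\mathcal D^n$. The loss $f$ is convex in $w$, concave in $\theta$, and Lipschitz in the Euclidean norm. Bassily, Guzmán and Menart [BGM23] showed that under differential privacy (DP) one can publish a pair $[w,\theta]$ with strong primal-dual gap $\tilde O\big(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\big)$, where $d$ is the total dimension. Their matching lower bound takes $\Theta$ to be a single point, so the opponent plays no part in it.

In robust and fair learning, however, the two players have different roles. The variable $w$ is the model that is deployed, while $\theta$ is an auxiliary adversary that is discarded after training. Only $w$ has to be private, and the relevant measure for an algorithm $\mathcal A$ is its *primal risk*,
$$\mathrm{Risk}(\mathcal A)=\mathbb E_{\mathcal A,S}\big[\Phi_{\mathcal D}(\mathcal A(S))\big]-\min_{w\in\mathcal W}\Phi_{\mathcal D}(w),\qquad \Phi_{\mathcal D}(w)=\max_{\theta\in\Theta}F_{\mathcal D}(w,\theta).$$
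This raises the following question.

> *If the opponent's strategy is never published, how does the optimal private rate depend on the set of strategies available to the opponent?*

There are three natural guesses. The opponent could be free, since $\Phi_{\mathcal D}$ is a convex Lipschitz function on $\mathcal W$. It could matter only through the diameter of $\Theta$, as it does without privacy. Or it could cost as much as if it were published. We show that all three can be wrong by polynomial factors on a single pair of sets, and we find the correct rate for every pair.

### 1.1 Contributions

For nonnegative sequences $a,b$ and $\nu\in\{\frac12,1\}$, define
$$\Gamma_\nu(a,b)=\sup_{k\ge1}\min\Big\{a_k,\frac{k^\nu}{n\epsilon}(a_k+b_k)\Big\},\qquad 
\mathcal E_\nu(a,b)=\min\Big\{B_w,\frac{B}{\sqrt n}\Big\}+\Gamma_\nu(a,b),$$
where $B_w$ and $B$ are the diameters of $\mathcal W$ and $\mathcal W\times\Theta$. Our main result (Corollaries 8 and 10, Theorem 12) is that the optimal primal risk for $L$-Lipschitz losses equals $L\,\mathcal E_\nu(a,b)$, up to factors polylogarithmic in $n$ and $1/\delta$, in each of the following settings.

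| Privacy | Sets | $\nu$ | $a_k,\ b_k$ |
|---|---|---|---|
| $\epsilon$-DP | all compact convex | $1$ | $e_k(\mathcal W),\ e_k(\Theta)$ |
| $\frac{\epsilon^2}2$-zCDP | all compact convex | $1/2$ | $e_k(\mathcal W),\ e_k(\Theta)$ |
| $(\epsilon,\delta)$-DP | all unconditional | $1/2$ | $s_k(\mathcal W),\ s_k(\Theta)$ |

Here $e_k(K)$ is the error of the best $k$-bit description of the points of $K$, and $s_k(K)$ is the error of their best $(k-1)$-sparse approximation. Unconditional sets include $\ell_p$ balls, centered boxes and centered ellipsoids.

The formula has a simple reading. Suppose that $k^*$ bits describe a point of $\mathcal W$ to accuracy $\alpha$. Then the privacy term is at most $\alpha$ exactly when $k^\nu(e_k(\mathcal W)+e_k(\Theta))\le\alpha n\epsilon$ for all $k$ below the least such $k^*$. The first $k^*$ bits of the opponent cost as much as if they were published, and the remaining bits are free.

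As an illustration, let $\mathcal W$ be a high-dimensional unit $\ell_{4/3}$ ball, and take $(1,\delta)$-DP.

| Problem | Optimal rate |
|---|---|
| Minimization over $\mathcal W$ | $n^{-1/2}$ |
| **Primal risk against the unit $\ell_{8/5}$ ball** | $\mathbf{n^{-2/5}}$ |
| Primal risk against the Euclidean ball of the same diameter | $n^{-1/3}$ |
| Strong gap against the unit $\ell_{8/5}$ ball | $n^{-1/4}$ |

For the upper bound, we reduce the SSP to the task of privately releasing a stable point of a convex set. The reduction runs a sequence of dual regularization steps inside each primal regularization step, and stops the inner sequence at a depth dictated by $\mathcal W$. For the lower bound, we construct games in which the data enter only through a linear term in $\theta$, and yet any good $w$ identifies the opponent's optimal move. The construction needs no linear relation between the two sets.

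Applying the result to both players gives the optimal strong gap in the same three settings (Corollary 13). In particular, for all convex sets the factor $B\sqrt d$ of [BGM23] can be replaced by the sum of the two Gaussian widths.

### 1.2 Related Work

Optimal worst-case rates for private convex minimization are due to [BST14, BFTT19]. For SSPs, the same rate was reached for the weak gap in [BG21, YHL+22, ZTOH22], and for the strong gap in [BGM23] using the recursive regularization of [AZ18]. The non-Euclidean results of [BGM24, GGP24] change the norm in which the loss is Lipschitz. We keep the Euclidean loss class of [BGM23] and vary the sets.

Private primal risk has been studied in [LR21, YHL+22], and for worst-group learning in [ZB24]. The closest work on hidden variables is that of Lowy and Liu [LL25] on bilevel problems with a strongly convex inner objective. Their rates do not depend on the inner dimension, and their lower bounds show that the scale of the inner problem can matter. Their bounds are expressed through dimensions, diameters and regularity constants, so they do not distinguish opponents of different shapes.

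Talwar, Thakurta and Zhang [TTZ14] brought the Gaussian width of the constraint set into private minimization. Geometric bounds for query release appear in [HT10, NTZ13]. Błasiok et al. [BBNS19] characterized query release under concentrated privacy by packing numbers, in the regime of constant error. We are not aware of an earlier characterization involving the shapes of both players' sets.

Several of our ingredients are known. The outer loop is the phased scheme of [FKT20], as adapted to minimax problems in [ZTOH22]. Analyzing it through distances to population saddle points follows [BGM23]. Our release mechanisms are versions of the exponential mechanism [MT07], the coarse projection mechanism [BBNS19], and noisy thresholding [KKMN09, DJ94]. The lower bounds use local packings [YB99], group privacy [HT10, BS16], hypercubes inside unconditional sets [Don93], and fingerprinting [BUV14, DSS+15]. The new elements are the rate formula, the truncated inner loop that attains it, and the game in Proposition 11(b).

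## 2 Preliminaries

The sets $\mathcal W\subset\mathbb R^{d_w}$ and $\Theta\subset\mathbb R^{d_\theta}$ are nonempty, compact and convex, with Euclidean diameters $B_w>0$ and $B_\theta\ge0$. Thus $B^2=B_w^2+B_\theta^2$. For each $x$, the loss $f(\cdot,\cdot;x)$ is convex-concave and $L$-Lipschitz on $\mathcal W\times\Theta$. We write $F_S$ for its average over a dataset $S$. Separate Lipschitz constants for the two players can be absorbed by rescaling the two sets.

We assume $n\ge4$ and $0<\epsilon\le1$, and set $\bar T=\lceil\log_2n\rceil$. Except in statements where $L$ appears explicitly, we rescale so that $B=L=1$.

**Risk and gap functions.** For a given privacy notion, the optimal primal risk is
$$R^*=\sup_{f}\ \inf_{\mathcal A\text{ private}}\ \sup_{\mathcal D}\ \mathrm{Risk}(\mathcal A).$$
The first supremum ranges over data domains and losses as above. The strong gap of a random pair $[w,\theta]$ is $\mathbb E[\Phi_{\mathcal D}(w)-\min_{w'}F_{\mathcal D}(w',\theta)]$. By the minimax theorem, it is the sum of the primal risk of $w$ and the analogous risk of $\theta$.

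**Size of a set.** For an integer $k\ge1$, the *entropy number* $e_k(K)$ is the least $r$ such that $K$ is covered by at most $2^k$ closed balls of radius $r$ centered in $K$. For convex $K$ we have $e_1(K)\ge\mathrm{diam}(K)/4$.

A compact convex set is *unconditional* if, in some orthonormal basis, it is invariant under all changes of sign of the coordinates. For such a set, define
$$s_k(K)=\max_{z\in K}\Big(\sum_{i\ge k}|z|_{(i)}^2\Big)^{1/2},$$
where $|z|_{(1)}\ge|z|_{(2)}\ge\cdots$ are the sorted absolute coordinates of $z$, padded with zeros. Note that $s_1(K)=\mathrm{diam}(K)/2$. We write $e(K)$ and $s(K)$ for the whole sequences.

**Stability.** We need a version of the stability bounds of [ZHWZ21] that keeps the two regularization parameters separate. It and the next lemma are proved in Appendix A.

**Lemma 1.** *Let $P$ and $Q$ be continuous, with $P$ $\lambda$-strongly convex, $Q$ $\mu$-strongly convex, and $0<\mu\le\lambda$. For a dataset $S$ of size $m$, let $[w_S,\theta_S]$ be the saddle point of $F_S(w,\theta)+P(w)-Q(\theta)$. Let $[w^*,\theta^*]$ be the saddle point when $F_S$ is replaced by $F_{\mathcal D}$.*

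*(a) If $S,S'$ differ in one entry, then $\|w_S-w_{S'}\|\le\frac{2}{m\sqrt{\lambda\mu}}$ and $\|\theta_S-\theta_{S'}\|\le\frac2{m\mu}$.*

*(b) If $S\sim\mathcal D^m$, then $\lambda\,\mathbb E\|w_S-w^*\|^2\le\frac3{m\mu}$.*

We also use the telescoping argument of [FKT20].

**Lemma 2.** *Let $\phi$ be continuous on a compact set $K$ of diameter at most $1$. Let $\alpha>0$, $\lambda_j=2^j\alpha$, and $c_0,c_1,\ldots\in K$. If $u_j$ minimizes $\phi(u)+\frac{\lambda_j}2\|u-c_{j-1}\|^2$ over $K$, then for every $h\geq 1$,*
$$\phi(u_h)-\min_K\phi\le\alpha+\sum_{j=1}^{h-1}\lambda_j\|c_j-u_j\|^2.$$

**Differential privacy.** Two datasets are adjacent if they differ in one entry. An algorithm is $(\epsilon,\delta)$-DP [DMNS06] if $\mathbb P[\mathcal A(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for all adjacent $S,S'$ and all events $E$. The case $\delta=0$ is called $\epsilon$-DP. An algorithm is $\rho$-zCDP [BS16] if the Rényi divergences satisfy $D_\gamma(\mathcal A(S)\|\mathcal A(S'))\le\gamma\rho$ for all adjacent $S,S'$ and all $\gamma>1$. We use these standard facts [DR14, BS16].

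- Under adaptive composition, the parameters $\epsilon$, $\delta$ and $\rho$ add.
- Adding $N(0,\sigma^2I)$ to a statistic of sensitivity $\Delta$ is $\frac{\Delta^2}{2\sigma^2}$-zCDP. It is $(\epsilon,\delta)$-DP if $\epsilon<1$ and $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$.
- On datasets differing in $J$ entries, the KL divergence between the outputs is at most $J\epsilon$ under $\epsilon$-DP and at most $J^2\rho$ under $\rho$-zCDP.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

## 3 From Releasing Stable Points to a Primal Risk Guarantee via Nested Regularization

Lemma 1 shows where the difficulty lies. At primal regularization $\lambda$, Lemma 2 charges $\lambda$ times the squared error made in releasing $w$. But $\lambda$ times the squared sensitivity bound for $w$ is $4/(m^2\mu)$, which depends only on the *dual* regularization $\mu$. To release more bits of $w$ at the same cost, we must increase $\mu$. This requires a private center for the dual regularizer, and finding one has a cost governed by $\Theta$. Our algorithm increases $\mu$ until enough bits are available to describe $w$, and then stops.

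**Release subroutine.** The shape of each set enters the analysis only through the following subroutine.

**Definition 3.** A *release mechanism* for a set $K$ is a family of randomized maps $\mathcal M_{k,\Delta}:K\to K$, indexed by integers $k\ge1$ and reals $\Delta\ge n^{-2}$. It is *$(a,\nu,\kappa)$-accurate* if, for all $z\in K$ and all $k,\Delta$,
$$\mathbb E\|\mathcal M_{k,\Delta}(z)-z\|^2\le a_k^2+(\kappa k^\nu\Delta)^2.$$
It satisfies a given privacy notion if each $\mathcal M_{k,\Delta}$ does when points at distance at most $\Delta$ are regarded as adjacent.

Let $\mathcal M^{\mathcal W}$ be $(a,\nu,\kappa)$-accurate for $\mathcal W$, and let $\mathcal M^\Theta$ be $(b,\nu,\kappa)$-accurate for $\Theta$, where $\nu\in\{\frac12,1\}$ and $\kappa\ge1$. Set
$$m=\Big\lfloor \frac n{\bar T}\Big\rfloor,\qquad\tau_k=\frac{\kappa k^\nu}m,\qquad\alpha=\max\Big\{\frac1{\sqrt n},\ \tau_1,\ \sup_{k\ge1}\min\{a_k,\tau_k(a_k+b_k)\}\Big\}.\tag{1}$$
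If $\alpha\ge1$, we output any fixed point of $\mathcal W$. Otherwise we run the algorithm below.

> **Algorithm 1. Nested Regularization $\mathcal N$**
>
> **Input:** dataset $S$, loss $f$, release mechanisms $\mathcal M^{\mathcal W},\mathcal M^\Theta$.
>
> 1. Let $T=\lceil\log_2\alpha^{-2}\rceil\le\bar T$ and $\lambda_j=2^j\alpha$. Let $k_j$ be the least $k\ge1$ with $\tau_k^2\ge\alpha\lambda_j$.
> 2. Take disjoint batches $S_1,\dots,S_T$ of size $m$. Fix $\bar w_0\in\mathcal W$ and $\bar\theta_0\in\Theta$.
> 3. For $t=1,\dots,T$:
>    - Define $H_t(w,\theta)=F_{S_t}(w,\theta)+\frac{\lambda_t}2\|w-\bar w_{t-1}\|^2-\frac\alpha2\|\theta-\bar\theta_0\|^2$.
>    - For $j=1,\dots,t$:
>      - Let $[w_j,\theta_j]$ be the saddle point of $H_t(w,\theta)-\frac{\lambda_j}2\|\theta-\bar\theta_{j-1}\|^2$.
>      - If $j=t$ or $a_{k_j}\le\alpha$, set $\bar w_t=\mathcal M^{\mathcal W}_{k_j,\Delta}(w_j)$ with $\Delta=\frac2{m\sqrt{\lambda_t\lambda_j}}$, and end round $t$.
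>      - Otherwise, set $\bar\theta_j=\mathcal M^{\Theta}_{k_j,\Delta}(\theta_j)$ with $\Delta=\frac2{m\lambda_j}$.
> 4. **Output:** $\bar w_T$.

The inner loop restarts from $\bar\theta_0$ in every round, because moving the primal center changes the problem faced by the opponent. Its length does not depend on the data. Since $1/\alpha\le\lambda_T\le2/\alpha$, every $\Delta$ used is at least $\alpha/m\ge n^{-2}$.

**Guarantees of nested regularization.**

**Theorem 4.** *With $\alpha$ as in (1), $\mathrm{Risk}(\mathcal N)\le174\,\bar T^2\alpha$.*

To prove this, we compare the iterates with exact proximal points of a fixed population objective. Define
$$\phi(w)=\max_{\theta\in\Theta}\Big\{F_{\mathcal D}(w,\theta)-\frac\alpha2\|\theta-\bar\theta_0\|^2\Big\},\qquad w_t^*=\arg\min_{w\in\mathcal W}\Big\{\phi(w)+\frac{\lambda_t}2\|w-\bar w_{t-1}\|^2\Big\}.$$

**Lemma 5.** *For every $t\le T$, $\ \lambda_t\,\mathbb E\|\bar w_t-w_t^*\|^2\le174\,\bar T\alpha$.*

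The proof is in Appendix B. Its main point is that the last dual iterate $\theta_j$, which is never released, is nearly optimal in value even though its center $\bar\theta_{j-1}$ may be coarse. Strong convexity in $w$ then forces the best response to $\theta_j$ to lie close to the primal solution of $H_t$.

*Proof of Theorem 4.* The risk never exceeds $B_w\le1$, so assume $\alpha<1$. The function $\phi$ is $1$-Lipschitz and satisfies $\Phi_{\mathcal D}-\frac\alpha2\le\phi\le\Phi_{\mathcal D}$. Lemma 2 with centers $\bar w_t$ gives
$$\mathrm{Risk}(\mathcal N)\le\frac\alpha2+\mathbb E\|\bar w_T-w_T^*\|+\alpha+\sum_{t=1}^{T-1}\lambda_t\,\mathbb E\|\bar w_t-w_t^*\|^2 .$$
By Lemma 5 and $\lambda_T\ge1/\alpha$, the right side is at most
$$\Big(\tfrac32+\sqrt{174\bar T}+174\bar T(\bar T-1)\Big)\alpha\le174\bar T^2\alpha.\qquad\blacksquare$$

## 4 Optimal Primal Risk Rates for DP-SSP

We now supply the release mechanisms. Throughout this section, $\epsilon'=\epsilon/\bar T$ and $\delta'=\delta/\bar T$.

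**Theorem 6.** *If both release mechanisms are $(\epsilon',\delta')$-DP, where $\delta\geq0$, then Algorithm 1 is $(\epsilon,\delta)$-DP. If both are $\frac{\epsilon'^2}2$-zCDP, then Algorithm 1 is $\frac{\epsilon^2}2$-zCDP.*

*Proof.* A changed entry lies in at most one batch $S_t$. Round $t$ makes at most $\bar T$ calls to a release mechanism. Given the outputs of earlier calls, Lemma 1(a) with $\lambda=\lambda_t$ and $\mu=\lambda_j$ shows that the input of each call moves by at most the $\Delta$ used in that call. Composition gives the claim for round $t$. Later rounds do not read $S_t$, so they are post-processing. ∎

### 4.1 Arbitrary convex sets

Let $V\subseteq K$ consist of at most $2^k$ points that cover $K$ at radius $e_k(K)$, and let $\sigma=\Delta/\epsilon'$. On input $z$, the two mechanisms act as follows.

- For pure privacy, output $v\in V$ with probability proportional to $\exp(-\|v-z\|/(2\sigma))$.
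- For concentrated privacy, output the point of $V$ nearest to $z+\sigma\xi$, where $\xi\sim N(0,I)$.

**Lemma 7.** *The first mechanism is $\epsilon'$-DP and $(5e(K),1,6/\epsilon')$-accurate. The second is $\frac{\epsilon'^2}2$-zCDP and $(5e(K),\frac12,6/\epsilon')$-accurate.*

Combining this lemma with Theorems 4 and 6 gives the following bound. All remaining proofs for this section are in Appendix C.

**Corollary 8.** *For all compact convex $\mathcal W,\Theta$, under $\epsilon$-DP with $\nu=1$ and under $\frac{\epsilon^2}2$-zCDP with $\nu=\frac12$,*
$$R^*=O\big(\log^4(n)\,L\,\mathcal E_\nu(e(\mathcal W),e(\Theta))\big).$$

### 4.2 Efficient algorithm for unconditional sets

Under $(\epsilon,\delta)$-DP, entropy numbers can overstate the cost. For the unit $\ell_1$ ball in $\mathbb R^d$, we have $e_k\ge1/\sqrt2$ whenever $2^k<d$, whereas $s_k\le1/\sqrt k$ in every dimension. For unconditional $K$, we therefore replace the net by thresholding. Let
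$$\sigma=\frac{\Delta\sqrt{2\ln(3/\delta')}}{\epsilon'},\qquad\omega=\sqrt{2\ln(16n^4/\delta')},\qquad y=z+\sigma\xi,\quad \xi\sim N(0,I).$$
Set $\tilde z_i=y_i$ if $|z_i|>\sigma$ and $|y_i|>(1+\omega)\sigma$, and set $\tilde z_i=0$ otherwise. Output the Euclidean projection of $\tilde z$ onto $K$.

**Lemma 9.** *Let $0<\delta<1$, and let $K$ be unconditional with diameter at most $1$. This mechanism is $(\epsilon',\delta')$-DP and $(\sqrt2\,s(K),\frac12,\kappa)$-accurate with $\kappa=O(\log(n/\delta)/\epsilon')$.*

**Corollary 10.** *For all unconditional $\mathcal W,\Theta$, under $(\epsilon,\delta)$-DP,*
$$R^*=O\big(\log^4(n)\log(n/\delta)\,L\,\mathcal E_{1/2}(s(\mathcal W),s(\Theta))\big).$$
*Given the sequences $s(\mathcal W)$ and $s(\Theta)$, the bound is attained with $\mathrm{poly}(n)$ subgradient evaluations, projections and thresholding steps.*

## 5 On the Limitations of Private Algorithms

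To match the upper bounds, we reduce estimation problems to games. Part (b) below is the essential step. It allows a weak signal observed by the opponent to determine the learner's optimal strategy, through any Lipschitz correspondence between points of the two sets.

**Proposition 11.** *Let $\zeta\in(0,1]$ and $r>0$. Let $(u_v)_{v\in V}$ be vectors of norm at most $1$ with $w_0+ru_v\in\mathcal W$. Write*
$$\mathrm{err}_v(w)=\min\Big\{1,\Big\|\frac{w-w_0}r-u_v\Big\|^2\Big\}.$$

*(a) There is a $3$-Lipschitz convex-concave loss, with data in the unit ball of $\mathbb R^{d_w}$, such that whenever $\mathbb E_{\mathcal D}[x]=\zeta u_v$,*
$$\Phi_{\mathcal D}(w)-\min\Phi_{\mathcal D}\ge\tfrac12\zeta r\cdot\mathrm{err}_v(w).$$

*(b) Suppose also that $r'>0$, that $(u'_v)_{v\in V}$ are vectors of norm at most $1$ with $\theta_0+r'u'_v\in\Theta$, and that $\|u_v-u_j\|\le4\|u'_v-u'_j\|$ for all $v,j\in V$. Then there is a $3$-Lipschitz convex-concave loss, with data in the unit ball of $\mathbb R^{d_\theta}$, such that whenever $\mathbb E_{\mathcal D}[x]=\zeta u'_v$,*
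$$\Phi_{\mathcal D}(w)-\min\Phi_{\mathcal D}\ge\tfrac12\min\{r,\zeta r'/16\}\cdot\mathrm{err}_v(w).$$

*Proof.* Translate so that $w_0=0$ and $\theta_0=0$. Let $\eta(y)=\frac12\|y\|^2$ for $\|y\|\le1$, and $\eta(y)=\|y\|-\frac12$ otherwise. This function is convex and $1$-Lipschitz, and $\frac12\min\{1,\|y\|^2\}\le\eta(y)\le\frac12\|y\|^2$.

For (a), take $f(w,\theta;x)=4\zeta r\,\eta(w/(2r))-\langle w,x\rangle$. On the ball $\|w-ru_v\|\le r$, the population loss exceeds its value at $ru_v$ by exactly $\frac\zeta{2r}\|w-ru_v\|^2$. Outside that ball, convexity makes the excess at least $\zeta r/2$.

For (b), let $\gamma=\min\{r,\zeta r'/16\}$, and define the convex $1$-Lipschitz functions
$$h_j(w)=\gamma\,\eta(w/r-u_j)-\tfrac{\zeta r'}2\|u'_j\|^2,\qquad j\in V.$$
For a finitely supported probability vector $\pi$ on $V$, let $\theta_\pi=r'\sum_j\pi_ju'_j\in\Theta$. Define
$$f(w,\theta;x)=\langle\theta,x\rangle+\sup_\pi\Big\{\sum_j\pi_jh_j(w)-\|\theta-\theta_\pi\|\Big\}.$$
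The supremum is convex in $w$, being a supremum of convex functions. It is concave in $\theta$, because the expression in braces is jointly concave in $(\pi,\theta)$. It is $1$-Lipschitz in each variable, so $f$ is $\sqrt5$-Lipschitz.

Suppose $\mathbb E[x]=\zeta u'_v$. This vector has norm at most $1$, so for fixed $\pi$ the function $\langle\theta,\zeta u'_v\rangle-\|\theta-\theta_\pi\|$ is maximized at $\theta=\theta_\pi$. What remains is linear in $\pi$, and completing the square gives
$$\Phi_{\mathcal D}(w)=\frac{\zeta r'}2\|u'_v\|^2+\sup_{j\in V}\Big\{\gamma\,\eta(w/r-u_j)-\frac{\zeta r'}2\|u'_j-u'_v\|^2\Big\}.$$
At $w=ru_v$ the supremum is zero, since $\gamma\eta(u_v-u_j)\le8\gamma\|u'_v-u'_j\|^2\le\frac{\zeta r'}2\|u'_v-u'_j\|^2$. At any $w$, the choice $j=v$ shows that it is at least $\frac\gamma2\mathrm{err}_v(w)$. ∎

Applying the proposition to pairs of points, to local packings and to hypercubes gives the matching lower bounds. The proof is in Appendix D.

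**Theorem 12.**

*(i) For all compact convex $\mathcal W,\Theta$, under $\epsilon$-DP with $\nu=1$ and under $\frac{\epsilon^2}2$-zCDP with $\nu=\frac12$,*
$$R^*=\Omega\big(L\,\mathcal E_\nu(e(\mathcal W),e(\Theta))/\log n\big).$$

*(ii) For all unconditional $\mathcal W,\Theta$, under $(\epsilon,\delta)$-DP with $\delta\le\frac1{50n}$,*
$$R^*=\Omega\big(L\,\mathcal E_{1/2}(s(\mathcal W),s(\Theta))\big).$$

**The strong gap.** When both strategies are published, the interaction between the sets disappears from the rate.

**Corollary 13.** *In each setting of Theorem 12, let $a,b$ be the corresponding sequences for $\mathcal W,\Theta$. Up to factors polylogarithmic in $n$ (and $1/\delta$ in case (ii)), the optimal strong gap is*
$$L\Big(\frac B{\sqrt n}+\Gamma_\nu(a,0)+\Gamma_\nu(b,0)\Big).$$

*Proof.* The strong gap is the sum of the two players' risks. For the upper bound, run Algorithm 1 once for each player, with $\epsilon$ and $\delta$ halved, and use $\Gamma_\nu(a,b)\le\Gamma_\nu(a,0)+\Gamma_\nu(b,0)$. For the lower bound, apply Theorem 12 to each player, and use $\Gamma_\nu(a,b)\ge\Gamma_\nu(a,0)$ and $\max\{B_w,B_\theta\}\ge B/\sqrt2$. A player with a single strategy has zero risk. ∎

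Let $G(K)=\mathbb E\max_{z\in K}\langle\xi,z\rangle$, with $\xi\sim N(0,I)$, be the Gaussian width. Sudakov's inequality [Ver18] states that $\sqrt k\,e_k(K)=O(G(K))$. Converting zCDP to $(\epsilon,\delta)$-DP therefore gives, for all convex sets, a strong gap of
$$\tilde O\Big(\frac{LB}{\sqrt n}+\frac{L\,(G(\mathcal W)+G(\Theta))}{n\epsilon}\Big).$$

**Separation from previous approaches.** Let $\mathcal W$ and $\Theta$ be the unit $\ell_p$ and $\ell_q$ balls, with $p,q\in[1,2]$. Suppose that $N=n\epsilon\ge1$ and that both dimensions are at least $4N^2$.

For $z\in\mathcal W$ we have $\sum_{i\ge k}|z|_{(i)}^2\le|z|_{(k)}^{2-p}\le k^{1-2/p}$. A vector with $2k$ equal entries matches this up to a constant. Hence $s_k(\mathcal W)\le k^{1/2-1/p}$, with equality up to a constant for $k\le2N^2$, and similarly for $\Theta$. Balancing the two terms in $\Gamma_{1/2}$ shows that the optimal $(\epsilon,\delta)$-DP primal risk is, up to logarithms,
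$$L\Big(\frac1{\sqrt n}+N^{-c(p,q)}\Big),\qquad c(p,q)=\frac{1/p-1/2}{1/2+\max\{0,\ 1/p-1/q\}}.$$

The exponent for minimization over $\mathcal W$ is $c(p,p)$. The exponent after enlarging $\Theta$ to a Euclidean ball is $c(p,2)$. For $p\le q$, the exponent for the strong gap is $c(q,q)$. Whenever $p<q<2$,
$$c(p,p)>c(p,q)>\max\{c(p,2),\,c(q,q)\}.$$
Thus neither a strong gap guarantee nor a bound that uses only the diameter of $\Theta$ can give the optimal privacy term. The table in Section 1.1 is the case $p=4/3$, $q=8/5$.

**Remaining questions.** For sets that are not unconditional, we obtain an $(\epsilon,\delta)$-DP upper bound through zCDP, but no matching lower bound. The nets in Section 4.1 can be exponentially large. Finally, the loss in Proposition 11(b) need not be smooth, and we do not determine the optimal rate under a smoothness assumption.

## A Supporting Proofs from Preliminaries

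### A.1 Proof of Lemma 1

For $z=[w,\theta]$, write $\|z\|_*^2=\lambda\|w\|^2+\mu\|\theta\|^2\ge\mu\|z\|^2$. Let $h$ and $h'$ be $\lambda$-strongly convex in $w$ and $\mu$-strongly concave in $\theta$, with saddle points $z=[w,\theta]$ and $z'=[w',\theta']$. Strong convexity and concavity give
$$h(w',\theta)-h(w,\theta')\ge\tfrac12\|z-z'\|_*^2.\tag{2}$$
This inequality holds for every feasible $z'$. Adding the same inequality with the roles of $h$ and $h'$ exchanged yields
$$\|z-z'\|_*^2\le(h-h')(w',\theta)-(h-h')(w,\theta').\tag{3}$$

For (a), the difference $h-h'=F_S-F_{S'}$ is $\frac2m$-Lipschitz. The right side of (3) is then at most $\frac2m\|z-z'\|\le\frac2{m\sqrt\mu}\|z-z'\|_*$. Hence $\|z-z'\|_*\le\frac2{m\sqrt\mu}$. This gives both claims, and also $\|z-z'\|\le\frac2{m\mu}$.

For (b), let $g([w,\theta];x)=f(w,\theta^*;x)-f(w^*,\theta;x)$, which is $\sqrt2$-Lipschitz. Write $z_S=[w_S,\theta_S]$, and let $S^i$ be $S$ with its $i$-th entry $x_i$ resampled. Apply (3) to the population and empirical objectives and take expectations. Since $x_i$ is independent of $S^i$,
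$$\mathbb E\|z_S-[w^*,\theta^*]\|_*^2\le\frac1m\sum_{i=1}^m\mathbb E\big[g(z_{S^i};x_i)-g(z_S;x_i)\big]\le\frac{2\sqrt2}{m\mu}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Comparing $u_1$ with a minimizer of $\phi$ gives $\phi(u_1)\le\min\phi+\lambda_1/2=\min\phi+\alpha$. Comparing $u_{j+1}$ with $u_j$ gives $\phi(u_{j+1})\le\phi(u_j)+\frac{\lambda_{j+1}}2\|u_j-c_j\|^2$. Sum these inequalities and use $\lambda_{j+1}=2\lambda_j$. ∎

## B Missing Results from Section 3

*Proof of Lemma 5.* Fix a round $t$, and let $h\le t$ be the value of $j$ at which it ends. Let $[\hat w,\hat\theta]$ be the saddle point of $H_t$. We bound the three distances along the chain $\bar w_t,\ w_h,\ \hat w,\ w_t^*$.

*Release errors.* Since $\tau_1\le\alpha$, we have $k_j\ge2$ for every $j\ge1$. Also $\tau_k\le2\tau_{k-1}$ for $k\ge2$. The minimality of $k_j$ therefore gives
$$\alpha\lambda_j\le\tau_{k_j}^2\le4\alpha\lambda_j.\tag{4}$$
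If $a_{k_j}>\alpha$, then (1) forces $\tau_{k_j}(a_{k_j}+b_{k_j})\le\alpha$. Together with (4), this shows that
$$a_{k_j}>\alpha\quad\Longrightarrow\quad\lambda_j(a_{k_j}+b_{k_j})^2\le\alpha.\tag{5}$$
For $j<h$ we have $a_{k_j}>\alpha$, so the accuracy of $\mathcal M^\Theta$ yields
$$\lambda_j\,\mathbb E\|\bar\theta_j-\theta_j\|^2\le\lambda_jb_{k_j}^2+\frac{4\tau_{k_j}^2}{\lambda_j}\le17\alpha.\tag{6}$$

At $j=h$ there are two cases. If $a_{k_h}\le\alpha$, then $\lambda_ta_{k_h}^2\le\lambda_T\alpha^2\le2\alpha$. Otherwise $h=t$, and (5) gives $\lambda_ta_{k_h}^2\le\alpha$. In both cases,
$$\lambda_t\,\mathbb E\|\bar w_t-w_h\|^2\le\lambda_ta_{k_h}^2+\frac{4\tau_{k_h}^2}{\lambda_h}\le18\alpha.\tag{7}$$

*The inner loop.* Let $\psi(\theta)=\min_{w\in\mathcal W}H_t(w,\theta)$. By the saddle point property, $\theta_j$ maximizes $\psi(\theta)-\frac{\lambda_j}2\|\theta-\bar\theta_{j-1}\|^2$, and $w_j$ minimizes $H_t(\cdot,\theta_j)$. Lemma 2 applied to $-\psi$, together with (6), gives
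$$\mathbb E\big[\max_\Theta\psi-\psi(\theta_h)\big]\le\alpha+17(h-1)\alpha\le17\bar T\alpha.$$
Since $H_t(\cdot,\theta_h)$ is $\lambda_t$-strongly convex with minimizer $w_h$,
$$\frac{\lambda_t}2\|\hat w-w_h\|^2\le H_t(\hat w,\theta_h)-H_t(w_h,\theta_h)\le H_t(\hat w,\hat\theta)-\psi(\theta_h)=\max_\Theta\psi-\psi(\theta_h).$$
Hence $\lambda_t\,\mathbb E\|w_h-\hat w\|^2\le34\bar T\alpha$.

*Sampling error.* The point $w_t^*$ is the primal part of the saddle point of the population version of $H_t$. The batch $S_t$ is independent of $\bar w_{t-1}$, so Lemma 1(b) applies conditionally, with $\lambda=\lambda_t$ and $\mu=\alpha$. Using $m\ge n/(2\bar T)$ and $\alpha^2\ge1/n$,
$$\lambda_t\,\mathbb E\|\hat w-w_t^*\|^2\le\frac3{m\alpha}\le6\bar T\alpha.$$

Combining the three bounds gives $\lambda_t\,\mathbb E\|\bar w_t-w_t^*\|^2\le3(18+34\bar T+6\bar T)\alpha\le174\bar T\alpha$. ∎

## C Missing Results from Section 4

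### C.1 Proof of Lemma 7

Write $e_k=e_k(K)$, and let $v_0\in V$ satisfy $\|v_0-z\|\le e_k$. Denote the output by $\hat v$.

*Pure privacy.* Moving $z$ by $\Delta$ changes each weight, and their sum, by a factor of at most $e^{\epsilon'/2}$. This gives $\epsilon'$-DP.

Let $U=(\|\hat v-z\|-e_k)_+/\sigma$. Comparing weights with that of $v_0$ shows that $\mathbb P[U>u]\le2^ke^{-u/2}$. Thus $U$ is stochastically dominated by $2k\ln2$ plus an exponential variable of mean $2$, so $\mathbb EU^2\le(2k\ln2+2)^2+4\le16k^2$. It follows that $\mathbb E\|\hat v-z\|^2\le2e_k^2+32\sigma^2k^2$.

*Concentrated privacy.* Privacy follows by post-processing the Gaussian mechanism. With $y=z+\sigma\xi$, the inequality $\|y-\hat v\|\le\|y-v_0\|$ gives $\|\hat v-v_0\|^2\le2\langle y-v_0,\hat v-v_0\rangle$. Hence $\|\hat v-v_0\|\le2e_k+2\sigma Z$, where
$$Z=\max_{v\in V\setminus\{v_0\}}\frac{\langle\xi,v-v_0\rangle_+}{\|v-v_0\|},$$
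and $Z=0$ if $V=\{v_0\}$. A union bound gives $\mathbb P[Z^2>u]\le2^ke^{-u/2}$, so $\mathbb EZ^2\le2k\ln2+2\le4k$. Therefore
$$\mathbb E\|\hat v-z\|^2\le\mathbb E(3e_k+2\sigma Z)^2\le18e_k^2+32\sigma^2k.\qquad\blacksquare$$

### C.2 Proof of Lemma 9

*Privacy guarantee.* Let $I(z)=\{i:|z_i|>\sigma\}$. Since $\|z\|\le1$ and $\sigma\ge\Delta\ge n^{-2}$, we have $|I(z)|\le n^4$.

Fix $z,z'$ at distance at most $\Delta$. Consider the auxiliary mechanism that replaces the test $|z_i|>\sigma$ by membership in the fixed set $I(z)\cup I(z')$. It is a post-processing of $y$, so it is $(\epsilon',\delta'/2)$-DP.

On input $z$, the two mechanisms agree unless some $i\in I(z')\setminus I(z)$ has $|y_i|>(1+\omega)\sigma$. That requires $|\xi_i|>\omega$, so it has probability at most $2n^4e^{-\omega^2/2}=\delta'/8$. The same holds on input $z'$. The actual mechanism therefore satisfies the privacy inequality with additive term $\delta'/2+(1+e^{\epsilon'})\delta'/8\le\delta'$.

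*Utility guarantee.* If $i\notin I(z)$, the error in coordinate $i$ is $|z_i|\le\sigma$. If $i\in I(z)$, the error is at most $\sigma(|\xi_i|+1+\omega)$. It is also at most $\max\{|z_i|,\sigma|\xi_i|\}$, whose second moment is at most $z_i^2+\sigma^2\le2z_i^2$. In every case,
$$\mathbb E(\tilde z_i-z_i)^2\le\min\{(2+\omega)^2\sigma^2,\ 2z_i^2\}.$$
Use the first bound on the $k-1$ largest coordinates and the second on the others. This gives $\mathbb E\|\tilde z-z\|^2\le k(2+\omega)^2\sigma^2+2s_k(K)^2$. Projection onto $K$ does not increase the distance to $z$. ∎

### C.3 Proofs of Corollaries 8 and 10

Privacy follows from Theorem 6. Let $\Gamma$ and $\mathcal E$ be evaluated at the sequences in the statement, and set $A=2\bar T\kappa\epsilon\geq1$. Then $\tau_k\le Ak^\nu/(n\epsilon)$, so (1) and Lemmas 7 and 9 give
$$\alpha\le\frac1{\sqrt n}+\frac A{n\epsilon}+5A\Gamma.$$
The risk of any algorithm is at most $B_w$. Moreover, the term $k=1$ shows that $\Gamma\ge\frac14\min\{B_w,\frac1{n\epsilon}\}$, because $B_w+B_\theta\ge1$. By Theorem 4,
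$$\mathrm{Risk}(\mathcal N)\le\min\{B_w,174\bar T^2\alpha\}=O(\bar T^2A\,\mathcal E).$$
Finally, $A=O(\bar T^2)$ for Lemma 7, and $A=O(\bar T^2\log(n/\delta))$ for Lemma 9.

*Running time.* Replace each exact saddle point by a deterministically computed feasible point whose duality gap is at most $1/(2m^2\lambda_j)$. The objectives are $O(\sqrt n)$-Lipschitz, so averaged projected subgradient descent ascent finds such a point in $\mathrm{poly}(n)$ steps.

By (2), this point is within $1/(m\sqrt{\lambda_j})$ of the exact one in the norm $\|\cdot\|_*$ with weights $\lambda_t,\lambda_j$. Doubling each $\Delta$ therefore preserves privacy. Also $1/(m^2\lambda_j)\le\alpha$, since $1/m\le\tau_1\le\alpha$. Thus (6) and (7) still hold for the exact saddle points, with larger absolute constants. The rest of the analysis is unchanged. ∎

## D Missing Results from Section 5

We prove Theorem 12. The notation $\gtrsim$ hides absolute constants, including the factor $3$ lost in rescaling the losses of Proposition 11.

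Let $\tilde u_v$ stand for $u_v$ when part (a) of the proposition is used, and for $u'_v$ when part (b) is used. Call $\zeta$ *hard* if there are a prior on $v$ and distributions $\mathcal D_v$ on the unit ball, with means $\zeta\tilde u_v$, such that every private algorithm has $\mathbb E\,\mathrm{err}_v(\mathcal A(S))\ge1/160$.

Each case below provides numbers $a>0$, $b\ge0$, $\tau>0$, and the following objects:

- a family $(u_v)$ with $r\ge a/2$;
- if $b>a$, a family $(u'_v)$ as in part (b) with $r'\ge b/2$;
- a hard value $\zeta\ge\min\{1,\tau\}$.

If $b\le a$, part (a) gives $R^*\gtrsim\min\{a,\tau a\}$. If $b>a$, part (b) gives $R^*\gtrsim\min\{a,\tau b\}$. In both cases,
$$R^*\gtrsim\min\{a,\tau(a+b)\}.\tag{8}$$
Throughout, we write $\hat u=(\mathcal A(S)-w_0)/r$.

### D.1 The statistical term

Take $a=B_w$, $b=B_\theta$ and $V=\{\pm1\}$. Let $w_0$ be the midpoint of a diameter of $\mathcal W$, let $r=B_w/2$, and let $u_{\pm1}$ be the two unit vectors along that diameter. If $b>a$, do the same in $\Theta$.

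Let $\zeta=\tau=1/(4\sqrt n)$, and let $\mathcal D_v$ be the distribution on $\{\tilde u_1,\tilde u_{-1}\}$ with mean $\zeta\tilde u_v$. Then
$$\mathrm{KL}(\mathcal D_1^n\|\mathcal D_{-1}^n)=n\zeta\ln\frac{1+\zeta}{1-\zeta}\le3n\zeta^2=\frac3{16}.$$
By Pinsker's inequality, the total variation distance is below $1/3$. For uniform $v$, the rule that selects the nearest $u_j$ to $\hat u$ therefore errs with probability at least $1/3$. On that event $\mathrm{err}_v=1$. Hence $\zeta$ is hard, and (8) gives
$$R^*\gtrsim\min\{B_w,1/\sqrt n\}.\tag{9}$$

### D.2 Pure and concentrated privacy

**Lemma 14.** *Let $K$ be compact with diameter at most $1$, and suppose $e_k(K)\ge1/\sqrt n$. Then there are a radius $r\ge e_k(K)/2$ and $\lceil2^{k/\bar T}\rceil$ points of $K$ that lie in a ball of radius $r$ and have pairwise distances greater than $r/2$.*

*Proof.* Let $J=\lceil\log_2(2/e_k(K))\rceil$. Since $n\ge4$, we have $1\le J\le\bar T$. For $0\le j<J$, let $M_j$ be the largest number of points of $K$ that lie in a ball of radius $2^{-j}$ centered in $K$ and have pairwise distances greater than $2^{-j-1}$.

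A maximal separated subset is a cover. So the part of $K$ inside any such ball is covered by at most $M_j$ balls of radius $2^{-j-1}$ centered in $K$. Iterating, $K$ is covered by $\prod_jM_j$ balls of radius $2^{-J}<e_k(K)$. Hence $\prod_jM_j>2^k$, and some $M_j$ exceeds $2^{k/\bar T}$. Take $r=2^{-j}\ge2^{1-J}\ge e_k(K)/2$. ∎

Fix $k$, and let $a=e_k(\mathcal W)$ and $b=e_k(\Theta)$. If $a\le1/\sqrt n$, the $k$-th term of $\Gamma_\nu$ is at most $\min\{B_w,1/\sqrt n\}$ and is covered by (9).

Otherwise, apply Lemma 14 to $\mathcal W$, and also to $\Theta$ if $b>a$. After centering and scaling, each family consists of $M=\lceil2^{k/\bar T}\rceil\ge2$ vectors in the unit ball, with pairwise distances in $(\frac12,2]$. Any matching of the two families therefore satisfies the condition of Proposition 11(b).

Let $\beta=\log_2M\ge\max\{1,k/\bar T\}$ and $\zeta=\min\{1,\beta^\nu/(4n\epsilon)\}$. Under $\mathcal D_v$, a sample equals $\tilde u_v$ with probability $\zeta$ and equals $0$ otherwise. Let $Q_v$ be the law of the output under $\mathcal D_v^n$, and let $Q_0$ be its law on the all-zero dataset.

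With $J\sim\mathrm{Bin}(n,\zeta)$, group privacy and convexity of the KL divergence give
$$\mathrm{KL}(Q_v\|Q_0)\le\begin{cases}\epsilon\,\mathbb EJ\le\beta/4&\text{under }\epsilon\text{-DP},\\[2pt]
\frac{\epsilon^2}2\mathbb EJ^2\le\frac12\big((n\zeta\epsilon)^2+n\zeta\epsilon\big)\le\beta/4&\text{under }\frac{\epsilon^2}2\text{-zCDP}.\end{cases}$$

Draw $v$ uniformly, and let $P$ be the probability that the nearest-point rule recovers $v$ from $\hat u$. If the output were drawn from $Q_0$, this probability would be $1/M$. By data processing, $P\ln M-H(P)\le\beta/4$, where $H$ is the binary entropy in nats. If $P\ge0.9$, the left side is at least $0.62\beta-0.33>\beta/4$, which is a contradiction.

The rule thus errs with probability at least $0.1$, and on that event $\|\hat u-u_v\|\ge1/4$. So $\zeta$ is hard. Now (8) with $\tau=k^\nu/(4\bar Tn\epsilon)$ gives
$$R^*\gtrsim\frac1{\bar T}\min\Big\{e_k(\mathcal W),\frac{k^\nu}{n\epsilon}\big(e_k(\mathcal W)+e_k(\Theta)\big)\Big\}.$$
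Taking the supremum over $k$ and combining with (9) proves part (i). ∎

### D.3 Approximate privacy

**Lemma 15.** *If $K$ is unconditional and $s_k(K)>0$, there is a matrix $U$ with $k$ orthonormal columns such that $s_k(K)\,Uv/\sqrt k\in K$ for all $v\in[-1,1]^k$.*

*Proof.* Let $z\in K$ attain $s_k(K)$, and order the coordinates so that $|z_1|\ge|z_2|\ge\cdots$. For $j=1,\dots,k$, let $z^j$ be the restriction of $z$ to the coordinates $j,j+k,j+2k,\dots$. By the ordering,
$$\|z^j\|^2\ge\sum_{i\ge1}z_{ik}^2\ge\frac1k\sum_{i\ge k}z_i^2=\frac{s_k(K)^2}k.$$
Let $U$ have columns $z^j/\|z^j\|$. Every vector $s_k(K)Uv/\sqrt k$ is then dominated by $z$ coordinatewise in absolute value. It is therefore a convex combination of sign changes of $z$, and so it lies in $K$. ∎

Fix $k$ with $a=s_k(\mathcal W)>0$, and let $b=s_k(\Theta)$. Take $V=[-1,1]^k$, $w_0=0$, $r=a$ and $u_v=Uv/\sqrt k$, using Lemma 15. If $b>a$, similarly take $\theta_0=0$, $r'=b$ and $u'_v=U'v/\sqrt k$. Let $\tilde U$ be $U$ or $U'$ according to the part of Proposition 11 in use. Set $\tau=\sqrt k/(10n\epsilon)$ and $\zeta=\min\{1,\tau\}$.

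Draw $v$ uniformly from $V$. Given $v$, sample $x_i=\chi_i\tilde Uy_i/\sqrt k$, where $\chi_i\sim\mathrm{Bernoulli}(\zeta)$ and $y_i\in\{\pm1\}^k$ has independent coordinates with mean $v$. All these variables are independent given $v$.

Let $\hat v$ be the projection of $\sqrt k\,U^\top\hat u$ onto $[-1,1]^k$. Then $\|\hat v-v\|^2/k\le\min\{4,\|\hat u-u_v\|^2\}$, and hence
$$\mathrm{err}_v(\mathcal A(S))\ge\frac{\|\hat v-v\|^2}{4k}.\tag{10}$$

*The fingerprinting identity.* The function $g(v)=\mathbb E[\hat v\mid v]$ is a polynomial in $v$. The derivative in $v_j$ of the log-likelihood of the sample is $\sum_i\chi_i(y_{ij}-v_j)/(1-v_j^2)$. Differentiating $g$ and then integrating by parts over $v$ gives
$$\sum_{i=1}^n\mathbb E\big[\chi_i\langle\hat v,y_i-v\rangle\big]=\mathbb E\sum_{j=1}^k(1-v_j^2)\,\partial_jg_j(v)=2\,\mathbb E\langle v,\hat v\rangle.\tag{11}$$

*The privacy bound.* Condition on $v$ and on $\chi_i=1$. Let $Z=\langle\hat v,y_i-v\rangle$, and let $Z'$ be the same quantity when the algorithm is run with $x_i$ replaced by $0$. That run is independent of $y_i$, so $\mathbb EZ'=0$ and $\mathbb EZ'^2\le k$. Hence $\mathbb EZ'_+=\mathbb EZ'_-\le\sqrt k/2$.

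Both variables lie in $[-2k,2k]$. Integrating the privacy inequality over their level sets gives
$$\mathbb EZ_+\le e^\epsilon\,\mathbb EZ'_++2k\delta,\qquad\mathbb EZ_-\ge e^{-\epsilon}\,\mathbb EZ'_--2k\delta.$$
Therefore $\mathbb EZ\le\sinh(\epsilon)\sqrt k+4k\delta\le1.2\,\epsilon\sqrt k+4k\delta$.

Substituting into (11) and using $\delta\le1/(50n)$,
$$2\,\mathbb E\langle v,\hat v\rangle\le n\zeta\big(1.2\,\epsilon\sqrt k+4k\delta\big)\le0.12k+0.08k=\frac k5.$$
Since $\mathbb E\|v\|^2=k/3$, we obtain $\mathbb E\|\hat v-v\|^2\ge2k/15$. By (10), $\mathbb E\,\mathrm{err}_v\ge1/30$, so $\zeta$ is hard. Now (8) gives
$$R^*\gtrsim\min\Big\{s_k(\mathcal W),\frac{\sqrt k}{n\epsilon}\big(s_k(\mathcal W)+s_k(\Theta)\big)\Big\}.$$
Taking the supremum over $k$ and combining with (9) proves part (ii). ∎
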